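\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}

\title{Log-domain centering with complexity polynomial\\ in the geodesic distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Damped Newton steps in the log-domain reach the central path of a convex quadratic program from any initial point, but their number can be exponential in the geodesic distance $D$ to the target. We give a reweighted Newton method that, for $D\ge 1$ and $m\ge 2$ inequalities, solves only $\bigO(D^4\min\{D,\log m\}^3)$ linear systems. This count is bounded by a polynomial in $D$ alone, whatever the dimension and the data. Short steps along the central path cannot achieve this: we show that the path can be exponentially longer than $D$, and that the exponent in the $m^{1/4}$ bound of Nesterov and Nemirovski is sharp. As an application, we solve the lasso, for any design matrix, with a number of linear systems that is quadratic in the number of nearly active features and polylogarithmic in the total number.
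\end{abstract}

\section{Introduction}
We consider the convex quadratic program (QP)
\begin{align}\label{qp}
  \begin{aligned}
    \mbox{minimize } &\quad \tfrac12 x^TWx+c^Tx\\
    \mbox{subject to} &\quad Ax+b\ge 0,
  \end{aligned}
\end{align}
with variable $x\in\R^n$, constraint data $A\in\R^{m\times n}$ and $b\in\R^m$, and a symmetric matrix $W\succeq 0$. Interior-point methods (IPMs) approach its solution through the \emph{central path}, whose point with parameter $\mu>0$ is defined by
\begin{align}\label{eq:cp}
  A^T\lambda=Wx+c,\quad s=Ax+b,\qquad s,\lambda>0,\quad s_i\lambda_i=\mu\quad(i=1,\dots,m).
\end{align}
This point has duality gap $m\mu$. The cost of computing it is measured in linear systems, and the classical bound is $\bigO(\sqrt m)$ systems for each halving of $\mu$~\cite{nn94}. In this paper we bound the cost by the distance from the initial point to the target instead, with no factor that depends on $m$. We fix $\mu>0$ and make the following standing assumption.

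\begin{ass}\label{ass:main}
The matrix $A^TA+W$ is positive definite, and~\eqref{eq:cp} has a solution $(\hat x,\hat s,\hat\lambda)$.
\end{ass}

\subsection{Centering in the log-domain}
Following Permenter~\cite{logdomain}, write $\lambda=\sqrt\mu e^{v}$ and $s=\sqrt\mu e^{-v}$, with functions of vectors applied elementwise. Then~\eqref{eq:cp} becomes
\begin{align}\label{eq:logcp}
  \sqrt\mu A^Te^{v}=Wx+c,\qquad \sqrt\mu e^{-v}=Ax+b.
\end{align}
Its solution $\hat v$ is the \emph{centered point}. Every $v_0\in\R^m$ is a legitimate initial guess. It may come from a feasible point, from an infeasible one, or from a QP with different data. Its error is naturally measured by
\[
  D:=\|v_0-\hat v\|,
\]
where $\|\cdot\|$ is the Euclidean norm. This is the geodesic distance between the slack vectors $\sqrt\mu e^{-v_0}$ and $\hat s$ in the Hessian metric of the logarithmic barrier of the orthant. A short-step method needs $\Omega(D)$ steps to cover it, even if it is told the target~\cite{nt02}.

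We ask for a converse: can $\hat v$ be \emph{found} with a number of linear systems that is polynomial in $D$? The earlier bounds known to us are either exponential in $D$ or contain a power of the dimension. We answer the question positively with an algorithm of the following form:
\begin{itemize}
  \item Take a Newton step for~\eqref{eq:logcp} with the products $s_i\lambda_i=\mu$ raised to $\mu a_i^2$.
  \item Increase the weights $a_i$ of coordinates that moved quickly or lie far from $v_0$, let old weights decay, and repeat.
\end{itemize}
It needs
\begin{align}\label{eq:headline}
  \bigO\bigl((1+D)^4\min\{1+D,\log 2m\}^3\bigr)
\end{align}
linear systems to enter the region of quadratic convergence, and it does not need to know $D$. We derive~\eqref{eq:headline} from a stronger statement. If all but $k$ entries of $v_0-\hat v$ are bounded by a constant, then, up to powers of $\log m$, the count is $k^2+k\|v_0-\hat v\|_\infty$. The positions and signs of the $k$ large errors are unknown, and the remaining errors are allowed to make $D$ as large as $\sqrt m$.

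\subsection{Prior work}
Log-domain IPMs were introduced in~\cite{geodesic} for linear objectives and in~\cite{logdomain} for the QP~\eqref{qp}. These papers prove that damped Newton steps converge from every $v_0$, by showing that they decrease a \emph{divergence} from the unknown point $\hat v$. Their polynomial bounds assume a centered start. Our analysis starts from their divergence inequality.

Nesterov and Todd~\cite{nt02} proposed Riemannian distance as the benchmark for short-step IPMs. Nesterov and Nemirovski~\cite{nn08} proved that, on a bounded feasible set, the length of the primal central path is within a factor $\bigO(m^{1/4})$ of this benchmark. The path-following scheme of Dvurechensky and Nesterov~\cite{dn} has a dimension-free bound: up to a logarithm, the square root of the initial gap in the barrier objective. This gap can be exponential in $D$. Work on warm starts shortens the range of $\mu$ to be traversed~\cite{yw,cgj} or treats perturbations that remain in the region of quadratic convergence~\cite{harish}.

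The ingredients of our weight update have precedents. Adaptive weights on the central path are used by M\k{a}dry~\cite{madry} and by Lee and Sidford~\cite{ls}, and raising the weights of congested coordinates is the width reduction of Christiano et al.~\cite{ckmst}. The argument that $k$ hidden constraints cannot be reweighted often while the total weight stays small is due to Clarkson~\cite{clarkson}. Dividing a step by the root of its accumulated squares is the device of AdaGrad~\cite{adagrad} and RMSProp~\cite{rmsprop}.

For $\ell_1$ problems, reweighted least squares attains a fixed relative accuracy with about $m^{1/3}$ linear systems~\cite{ev}. Under the null space property it converges linearly, with an iteration bound proportional to the number of features~\cite{kvs}. The lasso homotopy can have exponentially many segments~\cite{my}.

\subsection{Outline of contributions}
Section~\ref{sec:newton} extends the Newton direction and the divergence to weights that vary with the iterate. Section~\ref{sec:alg} states two algorithms. The first takes a bound on the number of large errors in $v_0$ and converges linearly (Theorem~\ref{thm:reweight}). The second has no parameters and attains~\eqref{eq:headline} (Theorem~\ref{thm:center}). We then apply the first to the lasso (Theorem~\ref{thm:lasso}). Section~\ref{sec:compare} shows that neither the damped Newton method of~\cite{logdomain} nor short steps along the central path admit a bound polynomial in $D$.

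All statements assume exact arithmetic. We do not claim that our exponents are optimal, and we leave open whether a bound linear in $D$ is possible. The constants are chosen for ease of verification, and we report no computational experiments.

\section{Newton's method with weights}\label{sec:newton}
Raising the products to $s_i\lambda_i=\mu a_i^2$ replaces $e^{\pm v}$ in~\eqref{eq:logcp} by $a\circ e^{\pm v}$, where $\circ$ is the elementwise product. Linearizing the resulting equations gives the next definition.

\begin{defn}\label{defn:newton}
For $v,a\in\R^m$, the \emph{Newton direction} $d(v,a)$ and the point $x(v,a)$ are the $d\in\R^m$ and $x\in\R^n$ that solve
\[
  \sqrt\mu A^T\bigl(e^{v}\circ(a+d)\bigr)=Wx+c,\qquad \sqrt\mu e^{-v}\circ(a-d)=Ax+b.
\]
\end{defn}
\noindent For the all-ones vector $a=\ones$, this is the direction of~\cite{logdomain}. The weights change only the right-hand side of the linear system that computes it.

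\begin{prop}\label{prop:system}
Let $Q$ be the diagonal matrix with entries $e^{2v_i}$. The equations of Definition~\ref{defn:newton} have a unique solution, given by
\[
  (A^TQA+W)x=2\sqrt\mu A^T(a\circ e^v)-c-A^TQb,\qquad d=a-\tfrac1{\sqrt\mu}e^v\circ(Ax+b).
\]
\end{prop}
\begin{proof}
Solve the second equation of the definition for $d$ and substitute into the first. The matrix $A^TQA+W$ is positive definite by Assumption~\ref{ass:main}, since $Q\succ0$.
\end{proof}

Let $q(u):=2(\cosh u-1)$. We will often use $e^{|u|}-2\le q(u)\le e^{|u|}$. The \emph{divergence}~\cite{geodesic,logdomain} of $v$ from the centered point is
\[
  h(v):=\sum_{i=1}^m q(v_i-\hat v_i).
\]
The power series of $q$ shows that $\|v-\hat v\|^2\le h(v)\le q(\|v-\hat v\|)$. The next lemma is the only place where the analysis of our algorithms uses the structure of the QP. For $a=\ones$ it is contained in~\cite[Lemma 2.2]{logdomain}.

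\begin{lem}\label{lem:key}
Let $d=d(v,a)$ and $\delta=v-\hat v$. Then
\[
  \langle q'(\delta),d\rangle\le-\|d\|^2-\sum_{i=1}^m a_iq(\delta_i)+\|a-\ones\|^2 .
\]
\end{lem}
\begin{proof}
Let $x=x(v,a)$, $s=\sqrt\mu e^{-v}\circ(a-d)$ and $\lambda=\sqrt\mu e^{v}\circ(a+d)$. Then $s-\hat s=A(x-\hat x)$ and $A^T(\lambda-\hat\lambda)=W(x-\hat x)$, so $\langle s-\hat s,\lambda-\hat\lambda\rangle\ge0$. The $i$th term of this inner product, divided by $\mu$, is
\[
  (a_i-d_i-e^{\delta_i})(a_i+d_i-e^{-\delta_i})=(a_i-1)^2-d_i^2-a_iq(\delta_i)-q'(\delta_i)d_i .
\]
Summing over $i$ proves the claim.
\end{proof}

\subsection{Stopping criterion}
The divergence cannot be evaluated, but the unweighted direction detects when it is small. The proof follows that of~\cite[Lemma 2.3]{logdomain}.

\begin{lem}\label{lem:stop}
If $\|d(v,\ones)\|\le\frac12$, then $h(v)\le\frac12$. If $h(v)\le\frac16$, then $\|d(v,\ones)\|\le\frac12$.
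\end{lem}
\begin{proof}
Write $h=h(v)$ and $d=d(v,\ones)$. Since $(q')^2=q^2+4q$, Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality give $h+\|d\|^2\le\|d\|\sqrt{h^2+4h}$. Squaring and subtracting $4h\|d\|^2$ gives $\bigl|h-\|d\|^2\bigr|\le h\|d\|$, that is,
\[
  (1-\|d\|)\,h\le\|d\|^2\le(1+\|d\|)\,h .
\]
The first claim follows from the left inequality and the second from the right one.
\end{proof}

\subsection{Weighted divergence}
Our weight $a_i$ will be a function of $v_i$, and we will move $v_i$ in proportion to $d_i/a_i$. To apply Lemma~\ref{lem:key} to such a step, we need a potential whose $i$th partial derivative is $a_iq'(\delta_i)$. Fix $\nu\ge1$ and let
\[
  \Lambda:=1+\log\nu .
\]

\begin{defn}
A \emph{profile} is a function $\alpha:\R\to[1,\infty)$ such that $\log\alpha$ is $1$-Lipschitz and $\sup\alpha\le\nu\inf\alpha$. The \emph{weighted divergence} of $u\in\R$ in coordinate $i$ is
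\[
  \Psi_i(\alpha,u):=\int_{\hat v_i}^{u}\alpha(z)\,q'(z-\hat v_i)\,dz .
\]
\end{defn}
\noindent This quantity is linear and nondecreasing in $\alpha$, and it equals $q(u-\hat v_i)$ when $\alpha\equiv1$. It has two further properties.

\begin{lem}\label{lem:psi}
Let $\alpha$ be a profile, and let $a=\alpha(u)$ and $\delta=u-\hat v_i$.
\begin{enumerate}[label=(\alph*)]
  \item\label{it:compare} $\frac12\,a\,q(\delta)\le\Psi_i(\alpha,u)\le\Lambda\,a\,q(\delta)$.
  \item\label{it:taylor} If $|\Delta|\le1$, then $\Psi_i(\alpha,u+\Delta)\le\Psi_i(\alpha,u)+a\,q'(\delta)\Delta+8a\,e^{|\delta|}\Delta^2$.
\end{enumerate}
\end{lem}
\begin{proof}
For~\ref{it:compare}, the case $\delta=0$ is trivial, and by symmetry we may take $\delta>0$. Let $0<r\le\delta$. The Lipschitz condition gives $\alpha(\hat v_i+r)\ge ae^{r-\delta}$. Hence
\[
  \Psi_i(\alpha,u)\ge a\int_0^\delta e^{r-\delta}q'(r)\,dr=a(\sinh\delta-\delta e^{-\delta})\ge a(\cosh\delta-1),
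\]
where the last step uses $(1+\delta)e^{-\delta}\le1$. Next, $q(r)e^{-r}=(1-e^{-r})^2$ is increasing, so $e^{\delta-r}\le q(\delta)/q(r)$. Therefore $\alpha(\hat v_i+r)\le a\min\{\nu,q(\delta)/q(r)\}$. Substituting $\zeta=q(r)/q(\delta)$ yields
\[
  \Psi_i(\alpha,u)\le a\,q(\delta)\int_0^1\min\{\nu,1/\zeta\}\,d\zeta=\Lambda\,a\,q(\delta).
\]
For~\ref{it:taylor}, the integrand $\alpha(z)q'(z-\hat v_i)$ is locally Lipschitz. Since $|\alpha'|\le\alpha$ almost everywhere and $|q'(r)|+q''(r)=2e^{|r|}$, its derivative is at most $2\alpha(z)e^{|z-\hat v_i|}$ in absolute value. For $|z-u|\le1$ this is at most $2e^2a\,e^{|\delta|}$. Integrating twice and using $e^2<8$ proves the claim.
\end{proof}

\section{Algorithms}\label{sec:alg}
Figure~\ref{fig:alg} gives two algorithms. The procedure {\tt reweight} expects that all but $k\ge1$ entries of $v_0$ are within $\kappa\ge0$ of those of $\hat v$. The procedure {\tt center} calls it with increasing guesses of the distance $D$.

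Besides $v$, the procedure {\tt reweight} maintains running averages $\omega\in\R^m$ of its squared steps and a \emph{budget} $g>0$. They determine the functions
\begin{align}\label{eq:profile}
  \alpha_i[\omega,g](u):=\max\Bigl\{1,\ \sqrt{g\omega_i},\ \min\bigl\{\tfrac12e^{|u-v_{0,i}|-\kappa},\ \sqrt{g/k}\bigr\}\Bigr\}.
\end{align}
The step-size parameters are
\begin{align}\label{eq:params}
  \gamma:=\frac1{30000\,(k\Lambda+e^{2\kappa})},\qquad \eta:=\frac{\gamma}{12\Lambda}.
\end{align}
The term $\sqrt{g\omega_i}$ keeps every coordinate of the step in $[-1,1]$, so one large entry of $d$ does not force a shorter step in the others. The third term of~\eqref{eq:profile} protects accurately guessed coordinates that drift away from $v_0$. It is capped so that the $k$ inaccurate coordinates contribute at most $g$ to $\|a-\ones\|^2$ through it. The budget grows when the Newton direction is large and shrinks otherwise.

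\begin{figure}[t]
\centering
\begin{minipage}[t]{.56\linewidth}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{Procedure} {\tt reweight}$(v_0,k,\kappa,\nu,N)$\\
\>$v\leftarrow v_0$,\ \ $\omega\leftarrow\frac1\nu\ones$,\ \ $g\leftarrow1$\\
\>\textbf{repeat} $N$ \textbf{times}\\
\>\>$a_i\leftarrow\alpha_i[\omega,g](v_i)$ for all $i$\\
\>\>$d\leftarrow d(v,a)$\\
\>\>$t\leftarrow\gamma\sqrt g/\max\{6\sqrt g,\|d\|\}$\\
\>\>$\omega_i\leftarrow(1-\gamma^2)\omega_i+\gamma^2/\nu+t^2d_i^2/g$ for all $i$\\
\>\>$v_i\leftarrow v_i+td_i/\alpha_i[\omega,g](v_i)$ for all $i$\\
\>\>\textbf{if} $\|d\|\le6\sqrt g$ \textbf{then} $g\leftarrow e^{-\eta}g$ \textbf{else} $g\leftarrow e^{\eta}g$\\
\>\>\textbf{if} $\nu<\min\{m,g\}$ \textbf{then} $(v,g)\leftarrow(v_0,1)$\\
\>\textbf{return} $v$
\end{tabbing}
\end{minipage}\hfill
\begin{minipage}[t]{.42\linewidth}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{Procedure} {\tt center}$(v_0)$\\
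\>\textbf{for} $R=1,2,4,8,\dots$\\
\>\>$\nu\leftarrow\min\{m,e^{3R+24}\}$\\
\>\>$v\leftarrow{\tt reweight}(v_0,R^2,1,\nu,N_R)$\\
\>\>\textbf{if} $\|d(v,\ones)\|\le\frac12$ \textbf{then return} $v$
\end{tabbing}
\end{minipage}
\caption{Algorithms for approximating the centered point. Each iteration of {\tt reweight} solves one linear system (Proposition~\ref{prop:system}). The last line of its loop is a \emph{reset}, which keeps $\omega$ and never occurs when $\nu\ge m$. The count $N_R$ is defined in~\eqref{eq:NR}.}
\label{fig:alg}
\end{figure}

\subsection{Reweighting algorithm}
Throughout this subsection we assume that the set
\[
  S:=\{i:|v_{0,i}-\hat v_i|>\kappa\}
\]
has at most $k$ elements. This set is used only in the analysis. We write $(v,\omega,g)$ for the state at the start of an iteration, $(a,d,t)$ for the quantities computed in it, and $(v^+,\omega^+,g^+)$ for the state just before its last line. We also let
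\[
  \delta:=v-\hat v,\qquad \alpha_i:=\alpha_i[\omega,g],\qquad \alpha_i^+:=\alpha_i[\omega^+,g],\qquad \Psi:=\sum_{i=1}^m\Psi_i(\alpha_i,v_i).
\]
Note that $t\le\gamma/6$ and $t^2\|d\|^2\le\gamma^2g$. Note also that~\eqref{eq:profile} is nondecreasing in $g$ and in $\omega_i$, and that multiplying either by $\theta\ge1$ multiplies it by at most $\sqrt\theta$. We first record the invariants.

\begin{lem}\label{lem:inv}
At all times, $\omega_i\ge1/\nu$ for each $i$ and $\sum_i(\omega_i-1/\nu)\le1$. In particular $\omega_i\le2$, and each function~\eqref{eq:profile} is a profile.
\end{lem}
\begin{proof}
The vector $\omega-\frac1\nu\ones$ starts at zero. Each iteration multiplies it by $1-\gamma^2$ and adds a nonnegative vector whose entries sum to at most $\gamma^2$. This proves the two inequalities. The logarithm of~\eqref{eq:profile} is built from $1$-Lipschitz functions by maxima and minima, so it is $1$-Lipschitz. Finally $\sqrt{g/k}\le\sqrt\nu\sqrt{g\omega_i}$, so the supremum of~\eqref{eq:profile} is at most $\sqrt\nu$ times its infimum.
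\end{proof}

The weights add the term $\|a-\ones\|^2$ to Lemma~\ref{lem:key}. We next show that its net cost is a multiple of the budget.

\begin{lem}\label{lem:descent}
In every iteration, $\langle q'(\delta),d\rangle\le-\|d\|^2-\frac1{2\Lambda}\Psi+3g$.
\end{lem}
\begin{proof}
We group the indices by the term that attains the maximum in~\eqref{eq:profile}. Indices with $a_i=1$ contribute nothing to $\|a-\ones\|^2$.

Indices with $a_i=\sqrt{g\omega_i}>1$ contribute at most $2g$ in total. If $\nu\ge m$, this holds because $\sum_i\omega_i\le2$. If $\nu<m$, the resets ensure $g\le\nu$, so $(a_i-1)^2\le a_i^2-1\le g(\omega_i-1/\nu)$, and these terms sum to at most $g$.

For the remaining indices the third term attains the maximum. Those in $S$ have $a_i^2\le g/k$ and contribute at most $g$ in total. Those outside $S$ have $|v_i-v_{0,i}|-\kappa\le|\delta_i|$, so $2a_i\le e^{|\delta_i|}\le q(\delta_i)+2$. For them, $(a_i-1)^2\le a_i(a_i-1)\le\frac12a_iq(\delta_i)$.

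Altogether $\|a-\ones\|^2\le3g+\frac12\sum_ia_iq(\delta_i)$. The claim now follows from Lemma~\ref{lem:key} and the upper bound in Lemma~\ref{lem:psi}\ref{it:compare}.
\end{proof}

Updating $\omega$ and taking a finite step both introduce errors. To state their size, let $K:=2e^{2\kappa}$ and
\begin{align}\label{eq:eps}
  \varepsilon_i:=\log\frac{\omega_i^+}{(1-\gamma^2)\omega_i}\quad(i\in S),\qquad \varepsilon_i:=2k\gamma^2\quad(i\notin S).
\end{align}
These numbers are nonnegative. Outside $S$ they are small, since $32k\gamma^2\le1$. Inside $S$ they can be large, but their sum over the iterations telescopes.

\begin{lem}\label{lem:coord}
For every $i$,
\[
  \Psi_i(\alpha_i^+,v_i^+)\le e^{17\varepsilon_i}\Psi_i(\alpha_i,v_i)+t\,q'(\delta_i)d_i+10Kt^2d_i^2 .
\]
\end{lem}
\begin{proof}
Let $r=\sqrt{g\omega_i}$, $r_+=\sqrt{g\omega_i^+}$ and $B=\sqrt{g/k}$. The update of $\omega_i$ and the bound $\omega_i\ge1/\nu$ give
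\begin{align}\label{eq:r}
  t^2d_i^2\le r_+^2\le r^2+t^2d_i^2,\qquad t^2d_i^2\le\gamma^2g=k\gamma^2B^2 .
\end{align}

\emph{Changing the profile.} We claim that
\begin{align}\label{eq:change}
  \Psi_i(\alpha_i^+,v_i)\le e^{\varepsilon_i/2}\Psi_i(\alpha_i,v_i)+
  \begin{cases}0&\text{if }i\in S,\\ Kt^2d_i^2&\text{if }i\notin S.\end{cases}
\end{align}
If $i\in S$, then $\omega_i^+\le e^{\varepsilon_i}\omega_i$, so $\alpha_i^+\le e^{\varepsilon_i/2}\alpha_i$ and~\eqref{eq:change} holds. If $i\notin S$ and $r_+\ge B$, then~\eqref{eq:r} gives $r^2\ge(1-k\gamma^2)r_+^2\ge e^{-\varepsilon_i}r_+^2$, and we conclude in the same way. If $r_+\le r$, then $\alpha_i^+\le\alpha_i$ and there is nothing to prove.

This leaves $i\notin S$ with $r<r_+<B$. Here $0\le\alpha_i^+-\alpha_i\le r_+-r$. The difference vanishes at $z$ unless $\frac12e^{|z-v_{0,i}|-\kappa}<r_+$, and this inequality implies $q(z-\hat v_i)\le e^{|z-\hat v_i|}\le Kr_+$. Hence the integral defining $\Psi_i$ increases by at most
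\[
  (r_+-r)Kr_+\le K(r_+^2-r^2)\le Kt^2d_i^2 ,
\]
which proves~\eqref{eq:change}.

\emph{Moving the point.} Let $a_+=\alpha_i^+(v_i)$ and $\Delta=td_i/a_+$, so that $v_i^+=v_i+\Delta$. Since $a_+\ge r_+$, we have $|\Delta|\le1$ by~\eqref{eq:r}. Lemma~\ref{lem:psi}\ref{it:taylor} gives
\begin{align}\label{eq:move}
  \Psi_i(\alpha_i^+,v_i^+)\le\Psi_i(\alpha_i^+,v_i)+t\,q'(\delta_i)d_i+8a_+e^{|\delta_i|}\Delta^2 .
\end{align}
We claim that the last term satisfies
\begin{align}\label{eq:rem}
  8a_+e^{|\delta_i|}\Delta^2\le16\varepsilon_i\Psi_i(\alpha_i^+,v_i)+8Kt^2d_i^2 .
\end{align}
If $i\notin S$ and $a_+<B$, then $a_+\ge\frac12e^{|v_i-v_{0,i}|-\kappa}$. Thus $e^{|\delta_i|}\le Ka_+$, and the left side of~\eqref{eq:rem} is at most $8Kt^2d_i^2$.

In the other cases $\Delta^2\le\varepsilon_i$. Indeed, if $i\notin S$ and $a_+\ge B$, then $\Delta^2\le k\gamma^2$ by~\eqref{eq:r}. If $i\in S$, then
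\[
  \Delta^2\le\frac{t^2d_i^2}{g\omega_i^+}\le1-\frac{(1-\gamma^2)\omega_i}{\omega_i^+}=1-e^{-\varepsilon_i}\le\varepsilon_i .
\]
Using $e^{|\delta_i|}\le q(\delta_i)+2$, the lower bound in Lemma~\ref{lem:psi}\ref{it:compare}, and $a_+\ge1$, we get
\[
  8a_+e^{|\delta_i|}\Delta^2\le8\varepsilon_ia_+q(\delta_i)+16a_+\Delta^2\le16\varepsilon_i\Psi_i(\alpha_i^+,v_i)+16t^2d_i^2 .
\]
Since $K\ge2$, this proves~\eqref{eq:rem}.

Finally, substitute~\eqref{eq:rem} and then~\eqref{eq:change} into~\eqref{eq:move}. The lemma follows because $(1+16\varepsilon_i)e^{\varepsilon_i/2}\le e^{17\varepsilon_i}$ for all $i$, and $1+16\varepsilon_i\le2$ for $i\notin S$.
\end{proof}

We now combine the weighted divergence with the budget. Let $\beta:=48\Lambda$ and define
\[
  Z:=\Psi+\beta g,\qquad P:=\log Z-\tfrac58\log g .
\]
Since every profile is at least $1$, we have $h(v)\le\Psi$. Therefore
\begin{align}\label{eq:lower}
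  \max\{h(v),g\}\le Z,\qquad P\ge\tfrac38\log Z .
\end{align}
Let $Z^+$ and $P^+$ be the same quantities evaluated at $(v^+,\omega^+,g^+)$. Apart from the errors~\eqref{eq:eps}, the potential $P$ decreases whichever way the budget moves.

\begin{lem}\label{lem:potential}
Let $E:=2k\gamma^2+\sum_{i\in S}\varepsilon_i$. Then $P^+\le P-\frac18\eta+34E$.
\end{lem}
\begin{proof}
Let $\widetilde\Psi=\sum_i\Psi_i(\alpha_i^+,v_i^+)$ be the weighted divergence just before the budget changes. We sum Lemma~\ref{lem:coord} over $i$ and apply Lemma~\ref{lem:descent}. Since $\varepsilon_i\le E$ and $10Kt\le\frac12$, this gives
\begin{align}\label{eq:sum}
  \widetilde\Psi\le e^{17E}\Psi-t\Bigl(\tfrac12\|d\|^2+\tfrac1{2\Lambda}\Psi-3g\Bigr).
\end{align}

Suppose first that $\|d\|\le6\sqrt g$. Then $t=\gamma/6$, so $t/(2\Lambda)=\eta$ and $3t=\beta\eta/8$. Lowering the budget does not increase any profile. Hence
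\[
  Z^+\le\widetilde\Psi+e^{-\eta}\beta g\le(e^{17E}-\eta)\Psi+\bigl(e^{-\eta}+\tfrac18\eta\bigr)\beta g .
\]
For $\theta\ge1$ and $\eta\le\frac12$ we have $(1-\eta)\theta^2-(\theta-\eta)=(\theta-1)((1-\eta)\theta-\eta)\ge0$. Taking $\theta=e^{17E}$ shows that the first coefficient is at most $e^{34E-\eta}$. The second is at most $e^{-3\eta/4}$, because $e^{-3\eta/4}-e^{-\eta}\ge\frac14\eta e^{-\eta}\ge\frac18\eta$. Thus $Z^+\le e^{34E-3\eta/4}Z$, and
\[
  P^+-P\le34E-\tfrac34\eta+\tfrac58\eta=34E-\tfrac18\eta .
\]

Suppose next that $\|d\|>6\sqrt g$. Then $t=\gamma\sqrt g/\|d\|$, so
\[
  t\bigl(\tfrac12\|d\|^2-3g\bigr)\ge\tfrac52\gamma g=\tfrac58\eta\beta g .
\]
Raising the budget multiplies each profile by at most $e^{\eta/2}$. By~\eqref{eq:sum} and the inequality $e^{\eta/2}\le1+\frac58\eta$,
\[
  Z^+\le e^{\eta/2}\widetilde\Psi+e^{\eta}\beta g\le e^{\eta/2}\Bigl(e^{17E}\Psi+\bigl(e^{\eta/2}-\tfrac58\eta\bigr)\beta g\Bigr)\le e^{17E+\eta/2}Z .
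\]
Hence $P^+-P\le17E+\frac12\eta-\frac58\eta\le34E-\frac18\eta$.
\end{proof}

Summing this lemma over the iterations gives the convergence rate.

\begin{thm}\label{thm:reweight}
Suppose that $|v_{0,i}-\hat v_i|\le\kappa$ for all but at most $k$ indices, and that
\begin{align}\label{eq:nu}
  \nu\ge\min\bigl\{m,\ (2h(v_0)+48\Lambda)^3\bigr\},\qquad\text{where }\Lambda=1+\log\nu .
\end{align}
Then the output $v$ of {\tt reweight}$(v_0,k,\kappa,\nu,N)$ satisfies
\[
  h(v)\le\bigl(h(v_0)+48\Lambda\bigr)^3(2\nu)^{91k}e^{-\eta N/6}.
\]
In particular, for $0<\epsilon<1$, the bound $h(v)\le\epsilon$ holds after
\begin{align}\label{eq:count}
  \bigO\Bigl(\Lambda\,(k\Lambda+e^{2\kappa})\Bigl(k\Lambda+\log\frac{1+h(v_0)}{\epsilon}\Bigr)\Bigr)
\end{align}
iterations, with an absolute implied constant.
\end{thm}
\begin{proof}
We first show that a reset does not increase $P$. A reset requires $\nu<m$, in which case~\eqref{eq:nu} reads $\nu\ge(2h(v_0)+\beta)^3$. Just before it we have $g>\nu$, so $P\ge\frac38\log\nu$ by~\eqref{eq:lower}. Just after it we have $v=v_0$ and $g=1$, so every profile is at most $\sqrt2$ by Lemma~\ref{lem:inv}. Hence the new potential is at most $\log(2h(v_0)+\beta)\le\frac13\log\nu$.

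Each $\omega_i$ starts at $1/\nu$, never exceeds $2$, and is unaffected by resets. For $i\in S$, the sum of $\varepsilon_i$ over the $N$ iterations is therefore at most
\[
  \log(2\nu)-N\log(1-\gamma^2)\le\log(2\nu)+2\gamma^2N .
\]
It follows that the sum of $E$ is at most $k\log(2\nu)+4k\gamma^2N$.

Initially every profile is identically $1$, so $P=\log(h(v_0)+\beta)$. By~\eqref{eq:params}, we have $136k\gamma^2\le\gamma/(192\Lambda)=\eta/16$. Lemma~\ref{lem:potential} then shows that the final potential satisfies
\[
  P\le\log(h(v_0)+\beta)+34k\log(2\nu)-\tfrac1{16}\eta N .
\]
By~\eqref{eq:lower}, $h(v)\le e^{8P/3}$, which gives the stated bound. The count~\eqref{eq:count} follows from $1/\eta=\bigO(\Lambda(k\Lambda+e^{2\kappa}))$.
\end{proof}

The choice $\nu=m$ always satisfies~\eqref{eq:nu}, and $h(v_0)\le m\,e^{\|v_0-\hat v\|_\infty}$. So, for constant $\kappa$, reaching the region of quadratic convergence takes
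\[
  \bigO\bigl(k^2\log^32m+k\,\|v_0-\hat v\|_\infty\log^22m\bigr)
\]
linear systems. This applies, for example, when $v_0$ is the centered point of another QP with $m$ inequalities. No bound on the change in $(A,b,c,W)$ is needed.

\subsection{Parameter-free algorithm}
The procedure {\tt center} doubles a guess $R$ of the distance until the test of Lemma~\ref{lem:stop} succeeds. For this guess it runs
\begin{align}\label{eq:NR}
  N_R:=\Bigl\lceil\frac6\eta\log\bigl(6\,e^{3R+24}(2\nu)^{91R^2}\bigr)\Bigr\rceil
\end{align}
iterations, where $\nu=\min\{m,e^{3R+24}\}$ and $\eta$ is given by~\eqref{eq:params} with $k=R^2$ and $\kappa=1$. Our main result follows.

\begin{thm}\label{thm:center}
Let $v_0\in\R^m$ be arbitrary and let $D=\|v_0-\hat v\|$. Then {\tt center}$(v_0)$ returns a point $v$ with $h(v)\le\frac12$ after solving
\[
  \bigO\bigl((1+D)^4\min\{1+D,\log2m\}^3\bigr)
\]
linear systems. In particular, it solves $\bigO((1+D)^7)$ systems. The implied constants are absolute. For $0<\epsilon\le\frac14$, a further $\bigO(\log\log(1/\epsilon))$ full Newton steps give $\|v-\hat v\|\le\epsilon$.
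\end{thm}
\begin{proof}
Any returned point has $h(v)\le\frac12$ by Lemma~\ref{lem:stop}. Consider a guess $R\ge\max\{1,D\}$. At most $R^2$ entries of $v_0-\hat v$ exceed $1$ in absolute value, and $h(v_0)\le q(R)\le e^R$. Since $\Lambda\le3R+25$,
\[
  2h(v_0)+48\Lambda\le2e^R+144R+1200\le e^{R+8}.
\]
Hence~\eqref{eq:nu} holds, and Theorem~\ref{thm:reweight} with~\eqref{eq:NR} gives $h(v)\le\frac16$. By Lemma~\ref{lem:stop}, the test succeeds. The last guess is therefore at most $2(1+D)$.

For every guess $R$ we have $\Lambda=\bigO(\min\{R,\log2m\})$ and $1/\eta=\bigO(R^2\Lambda^2)$, so $N_R=\bigO(R^4\Lambda^3)$. Summing over the guesses gives the count.

Finally, by~\cite[Theorem 2.4]{logdomain}, if $h(v)\le\frac12$, then $j$ full steps $v\leftarrow v+d(v,\ones)$ reduce the divergence to at most $2^{-2^j}$. The last claim follows from $\|v-\hat v\|^2\le h(v)$.
\end{proof}

\subsection{Application to the lasso}
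Theorem~\ref{thm:reweight} is also useful without a warm start. If few constraints are nearly active and all slacks are bounded above, then a constant vector $v_0$ has few large errors. We illustrate this with the lasso,
\begin{align}\label{eq:lasso}
  \mbox{minimize}\quad\tfrac12\|y-Xz\|^2+\tau\|z\|_1,\qquad z\in\R^p .
\end{align}
We scale the data so that $y$ and the columns $X_j$ of $X$ have norm at most $1$, and we take $0<\tau\le1$. All solutions $z^*$ share the residual $x^*=y-Xz^*$. It satisfies $|X_j^Tx^*|\le\tau$, with equality whenever $z_j^*\ne0$.

\begin{thm}\label{thm:lasso}
Let $0<\rho\le1$ and $k\ge1$ be given, and suppose that $|X_j^Tx^*|>(1-\rho)\tau$ for at most $k$ indices $j$. Let $\Lambda=1+\log2p$. For $0<\epsilon<1$, an $\epsilon$-optimal solution of~\eqref{eq:lasso} can be computed with
\[
  \bigO\Bigl(\Lambda\Bigl(k\Lambda+\frac1\rho\Bigr)\Bigl(k\Lambda+\log\frac1{\epsilon\rho\tau}\Bigr)\Bigr)
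\]
linear systems, each with a matrix $I+X\Sigma X^T$ for a positive diagonal $\Sigma$.
\end{thm}
\begin{proof}
The residual $x^*$ is the projection of $y$ onto $\{x:\|X^Tx\|_\infty\le\tau\}$. This is the QP~\eqref{qp} with $W=I$, $c=-y$, $A^T=[-X\ \ X]$, $b=\tau\ones$ and $m=2p$. Assumption~\ref{ass:main} holds because $W\succ0$ and $x=0$ is strictly feasible. Any $(x,s,\lambda)$ with $\lambda\ge0$ that satisfies the linear equations in~\eqref{eq:cp} also satisfies
\begin{align}\label{eq:lassoid}
  \tau\|\lambda\|_1=\langle s,\lambda\rangle+x^T(y-x).
\end{align}
Let $\mu=\frac1m\min\{\epsilon,\rho^2\tau^2/8\}$, and define $v_0$ by $\sqrt\mu e^{-v_0}=\tau\sqrt\rho\,\ones$.

By strong convexity, $\frac12\|\hat x-x^*\|^2\le m\mu$, so $\|\hat x-x^*\|\le\rho\tau/2$. At $x^*$, at most $k$ slacks are below $\rho\tau$. Hence all but at most $k$ entries of $\hat s$ lie in $[\rho\tau/2,2\tau]$. For these entries, $|v_{0,i}-\hat v_i|\le\kappa$ with $e^{2\kappa}=4/\rho$. Moreover,~\eqref{eq:lassoid} gives $\tau\|\hat\lambda\|_1\le m\mu+\frac14\le1$. So every entry of $\hat s$ lies in $[\mu\tau,2\tau]$, and $h(v_0)\le m/\mu$.

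By Theorem~\ref{thm:reweight} with $\nu=m$, the stated number of iterations yields $h(v)\le\frac16$. Let $d=d(v,\ones)$ and $x=x(v,\ones)$. Then $\|d\|\le\frac12$ by Lemma~\ref{lem:stop}. The vectors $s=\sqrt\mu e^{-v}\circ(\ones-d)$ and $\lambda=\sqrt\mu e^{v}\circ(\ones+d)$ are therefore positive, and $\langle s,\lambda\rangle\le m\mu\le\epsilon$.

Write $\lambda=(\lambda',\lambda'')$ and $z=\lambda'-\lambda''$, so that $x=y-Xz$. By~\eqref{eq:lassoid}, the objective of~\eqref{eq:lasso} at $z$ is at most $x^Ty-\frac12\|x\|^2+\epsilon$. Since $\|X^Tx\|_\infty\le\tau$, the objective at any $\tilde z$ is at least
\[
  x^T(y-X\tilde z)-\tfrac12\|x\|^2+x^TX\tilde z=x^Ty-\tfrac12\|x\|^2 .
\]
Hence $z$ is $\epsilon$-optimal.
\end{proof}
\noindent The theorem involves no restricted eigenvalue, coherence or condition number of $X$, and it depends on $\tau$ only through a logarithm.

\section{Comparison with path-following methods}\label{sec:compare}
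We now compare Theorem~\ref{thm:center} with other ways of reaching the centered point. For a curve $x(\cdot)$ of strictly feasible points, its \emph{length} in the barrier metric is the Euclidean length of the curve $\log(Ax(\cdot)+b)$. The \emph{Riemannian distance} $\sigma(x,x')$ is the infimum of the lengths of such curves from $x$ to $x'$.

\subsection{Short-step methods}
Call strictly feasible points $x_0,\dots,x_T$ a \emph{short-step sequence} if their slack vectors satisfy $\|(s_{j+1}-s_j)/s_j\|\le\frac12$, with elementwise division. The sequence may be chosen with full knowledge of its endpoint. Even so, {\tt center} is within a polynomial of its length.

\begin{prop}\label{prop:short}
Let $x_0$ be strictly feasible, and define $v_0$ by $\sqrt\mu e^{-v_0}=Ax_0+b$. Then {\tt center}$(v_0)$ solves $\bigO((1+\sigma(x_0,\hat x))^7)$ linear systems. If some short-step sequence reaches $\hat x$ from $x_0$ in $T$ steps, it solves $\bigO((1+T)^7)$ linear systems.
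\end{prop}
\begin{proof}
We have $D=\|\log\hat s-\log(Ax_0+b)\|$, which is at most the length of any curve from $x_0$ to $\hat x$. Since $|\log(1+r)|\le2|r|$ for $|r|\le\frac12$, a short step changes $\log s$ by at most $1$ in norm, so $D\le T$. Now apply Theorem~\ref{thm:center}.
\end{proof}

\subsection{Damped Newton method}
The globally convergent iteration of~\cite[Theorem 2.3]{logdomain} is
\[
  v\leftarrow v+\frac{d}{\max\{1,\frac1{2\theta}\|d\|_\infty^2\}},\qquad d=d(v,\ones),
\]
for a fixed $\theta\in(0,1)$. Its cost is exponential in $D$ already in one variable.

\begin{prop}
Consider minimizing $x$ subject to $x\ge0$, with $\mu=1$, so that $\hat v=0$. From $v_0=-D$ with $D\ge2$, this iteration needs at least $(e^{D-1}-1)/2$ steps to reduce $|v-\hat v|$ by $1$.
\end{prop}
\begin{proof}
Here $d=e^{-v}-1$. As long as $v\le1-D$, we have $d\ge e^{D-1}-1$, and a step increases $v$ by at most $2/d$.
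\end{proof}

\subsection{Primal central path}
The previous example depends on a particular step-size rule. The next one concerns the central path itself. It uses repeated constraints to bend the path, a device from~\cite{dnpt}.

\begin{prop}\label{prop:long}
For every integer $p\ge16$ there are a linear program in two variables, with a bounded feasible set and $m=3p^4+3$ inequalities, and a value of $\mu$ with the following property. The Riemannian distance from the analytic center to $\hat x$ is $\bigO(\log m)$, but the central path between them has length at least $p/16=\Omega(m^{1/4})$.
\end{prop}
\begin{proof}
Minimize $-x_1-x_2$ over the triangle
\[
  x_1\ge0,\qquad x_2\ge0,\qquad w:=1-2x_1-x_2\ge0,
\]
and add $p^4$ copies of each of the redundant constraints
\[
  1+x_1/p\ge0,\qquad 1-x_1/p\ge0,\qquad 1-x_2/p^2\ge0 .
\]
Parameterize the central path by $\theta=1/\mu$, so that $\theta=0$ is the analytic center. Its optimality conditions are
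\begin{align}\label{eq:example}
  \phi_1-\frac1{x_1}+\frac2w=\theta,\qquad \phi_2-\frac1{x_2}+\frac1w=\theta,
\end{align}
where
\[
  \phi_1=\frac{2p^2x_1}{1-x_1^2/p^2}\in[2p^2x_1,\,3p^2x_1],\qquad \phi_2=\frac{p^2}{1-x_2/p^2}\in[p^2,\,\tfrac32p^2].
\]
The target is the point with $\theta=4p^2$. We estimate $x_1$ at three values of $\theta$.
\begin{itemize}
  \item At $\theta=0$, the first equation gives $1/x_1\ge2p^2x_1$, so $x_1\le1/p$.
  \item At $\theta=p^2/2$, the second equation gives $x_2\le2/p^2$. If $x_1\le\frac18$, then $w\ge\frac12$, and the first equation gives $\theta\le\frac38p^2+4<p^2/2$, a contradiction. So $x_1>\frac18$.
  \item At $\theta=4p^2$, subtracting twice the second equation from the first gives $1/x_1\ge\theta-2\phi_2\ge p^2$, so $x_1\le1/p$.
\end{itemize}
The copies of $1-x_1/p\ge0$ make the length of any curve at least $p$ times the change in $x_1$. By the first two estimates, the central path has length at least $p(\frac18-\frac1p)\ge p/16$.

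Now consider the line segment between the two endpoints. Along it, each repeated slack is at least $\frac12$ and changes by at most $1/p^2$. Together these $3p^4$ slacks contribute at most $2\sqrt3$ to its length. For $0\le\theta\le4p^2$, equations~\eqref{eq:example} show that the reciprocals of $2x_1$, $x_2$ and $w$ differ by $\bigO(p^2)$. One of these reciprocals is at most $3$, since $2x_1+x_2+w=1$. So, at both endpoints, the three slacks of the triangle are at most $1$ and at least $\Omega(p^{-2})$. Each is monotone along the segment and contributes $\bigO(\log p)$ to its length.
\end{proof}

The ratio of length to distance in this example is $\Omega(m^{1/4}/\log m)$. The exponent $\frac14$ in the bound of~\cite{nn08} therefore cannot be lowered. The proof also shows that the path visits a point at distance $\Omega(m^{1/4})$ from its start, so following it by short steps takes $\Omega(m^{1/4})$ of them. By Proposition~\ref{prop:short}, {\tt center} reaches the same target with a number of linear systems that is polylogarithmic in $m$.

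\end{document}
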